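\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\COD}{\mathrm{COD}}
\newcommand{\MCOD}{\mathrm{MCOD}}
\newcommand{\corr}{\mathrm{cor}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}{\widehat}

\title{Instance-optimal variable clustering in block covariance models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of the groups of a $G$-block covariance model from $n$ copies of a vector $X\in\R^p$. Bunea, Giraud, Luo, Royer and Verzelen treated this problem with two separation metrics and two algorithms, COD and PECOK. We replace both metrics by a single one, $S(\Sigma)$, which measures the variance of $X_a-X_b$ explained by the other variables. For Gaussian data with noise level $\gamma$, we show that the number of observations needed is of order $\gamma\log(p)/S(\Sigma)$ for every individual covariance matrix with nondegenerate noise, small separation and groups of size at least $\sqrt p$. The restriction on the sizes is necessary up to a logarithmic factor. For sub-Gaussian data we give a polynomial-time algorithm, LCOD, whose recovery condition is strictly weaker than that of PECOK. It attains the instance-wise threshold when the groups have size at least of order $p/\log p$, and also for polynomially many groups driven by a few detectable factors. The gain over the guarantees of both COD and PECOK can be a factor $p$ in the sample size, and we prove that the PECOK program fails inside this gap.
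\end{abstract}

\section{Introduction}

Given $n$ independent copies of a centered random vector $X\in\R^p$, variable clustering asks for the groups of coordinates that behave alike. Bunea, Giraud, Luo, Royer and Verzelen \cite{B} made this question precise through the $G$-block covariance model. They introduced two measures of cluster separation, found the minimax threshold for exact recovery in each, and designed one algorithm for each.

A minimax threshold describes the least favorable covariance matrix with a given separation. It does not say how many observations a given matrix requires, and both thresholds of \cite{B} can overstate this number by a factor $p$ at the same time. In this paper we identify the quantity that governs exact recovery matrix by matrix, and we construct procedures that adapt to it.

\subsection{The $G$-block covariance model}

Let $\Sigma$ be the covariance matrix of $X$, and put $\COD(a,b)=\max_{c\ne a,b}|\Sigma_{ac}-\Sigma_{bc}|$. The target $G^*=\{G^*_1,\dots,G^*_K\}$ is the partition of $[p]$ into the classes of the relation $\COD(a,b)=0$. By \cite[Lemma 2.1]{B}, it is the coarsest partition for which
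\begin{equation}\label{model}
\Sigma=M+\Gamma,\qquad M=AC^*A^\top,
\end{equation}
where $A\in\{0,1\}^{p\times K}$ is the membership matrix, $C^*$ is symmetric and $\Gamma$ is diagonal. The main example is the latent model $X_a=Z_{k(a)}+E_a$ with uncorrelated noise. In general $C^*$ may be indefinite.

We write $a\sim b$, and call $a\neq b$ \emph{twins}, when they lie in the same group. Set
\[
\gamma=|\Gamma|_\infty,\qquad m^*=\min_k|G_k^*|,\qquad \delta_{ab}=e_a-e_b,\qquad \Delta_{ab}=\delta_{ab}^\top M\delta_{ab}.
\]
The two metrics of \cite{B} are $\MCOD(\Sigma)=\min_{a\not\sim b}\COD(a,b)$ and $\Delta(C^*)=\min_{a\not\sim b}\Delta_{ab}$. For sub-Gaussian data and $n\gtrsim\log p$, COD recovers $G^*$ when $\MCOD(\Sigma)\gtrsim|\Sigma|_\infty\sqrt{\log(p)/n}$. The main theorem of that paper \cite[Theorem 5.3]{B} states that PECOK, a corrected convex relaxation of $K$-means, recovers $G^*$ when $K$ is known and
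\begin{equation}\label{old}
\Delta(C^*)\gtrsim\gamma\left\{\sqrt{\frac{\log p}{m^*n}}+\sqrt{\frac{p}{nm^{*2}}}+\frac{\log p}{n}+\frac{p}{nm^*}\right\}.
\end{equation}
For groups of equal size, the first and third terms form the minimax threshold \cite[Theorem 3.2]{B}.

\subsection{Our contribution}

With $|M|=(M^2)^{1/2}$, we define
\begin{equation}\label{defS}
\Omega=|M|+\gamma I,\qquad S_{ab}=\delta_{ab}^\top M\Omega^{-1}M\delta_{ab},\qquad S(\Sigma)=\min_{a\not\sim b}S_{ab}.
\end{equation}
When $\lambda_{\min}(\Sigma)\gtrsim\gamma$, the number $S_{ab}$ is comparable to the variance of the best linear predictor of $X_a-X_b$ from the other variables. COD predicts this difference by a single variable, and $K$-means predicts it by the difference of two group averages. Both choices can be far from the best one.

Later work has sharpened \eqref{old} mostly for mixture models, to which the latent model with independent noise reduces by conditioning on $Z$. Partial recovery bounds were obtained in \cite{GV}, and sharp constants in \cite{Nd,CY}. The most precise result we know for the convex relaxation \cite{CY26} allows unequal sizes. In our notation it is governed by $\Delta_{ab}^2/(\Delta_{ab}+\gamma w_{ab})$, where $w_{ab}$ is the sum of the inverse sizes of the two groups. Up to a constant, this is a lower bound on $S_{ab}$ (Lemma \ref{lem:metric}). Statistical and low-degree limits for many groups are studied in \cite{EGV24,EGV25,CV}, and COD is extended to matrix data in \cite{LDN}. The optimality statements in these works are worst-case over a class with prescribed separation. Our aim is closer to that of Abbe and Sandon \cite{AS}, who determined the threshold for each connectivity matrix of a stochastic block model.

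Our results are the following.

\medskip\noindent{\bf (1) A lower bound for each matrix.}
Even if $C^*$, $\Gamma$ and the group sizes are known, exact recovery from Gaussian data needs $n\gtrsim\gamma\log(m^*)/S(\Sigma)$, provided that $\lambda_{\min}(\Sigma)\gtrsim\gamma$ and $S(\Sigma)/\gamma$ is small (Theorem \ref{thm:lower}).

\medskip\noindent{\bf (2) A polynomial-time procedure with a weaker separation condition.}
Our main result is Theorem \ref{thm:main}. Under the distributional assumption of \cite{B}, it implies that LCOD recovers $G^*$ when
\begin{equation}\label{new}
S(\Sigma)\gtrsim\gamma\left\{\frac{\log p+\sqrt{\operatorname{rank}(C^*)\log p}}{n}+\frac1{m^*}\left(\frac pn\wedge\sqrt{\frac pn}\right)\right\}.
\end{equation}
Condition \eqref{old} implies \eqref{new}, even after its last term is lowered to $\sqrt{K\log p}/n$. The last term of \eqref{new} can be dropped when the nonzero eigenvalues of $M$ exceed a multiple of $\gamma\sqrt{p/n}$ in absolute value and $n\gtrsim\operatorname{rank}(C^*)$. The procedure does not need $K$, and $\Delta(C^*)$ need not be positive.

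\medskip\noindent{\bf (3) The instance-wise threshold for up to $\sqrt p$ groups.}
For Gaussian data, an exhaustive procedure recovers $G^*$ when $S(\Sigma)\gtrsim\gamma(\log p+K/m^*)/n$ (Theorem \ref{thm:exh}). This matches (1) whenever $m^*\ge\sqrt p$. Proposition \ref{prp:small} shows that $S(\Sigma)$ no longer determines the threshold when $m^*\ll\sqrt p/\log p$.

\medskip\noindent{\bf (4) A separation from PECOK.}
In a three-group latent model, LCOD succeeds with $n\asymp p^2\log p$, whereas the PECOK program fails with probability at least $1/4$ for all $n\le p^3$ (Proposition \ref{prp:example}).

\subsection{Organization of the paper}

Section \ref{sec:metric} relates $S(\Sigma)$ to the earlier metrics, and Section \ref{sec:lower} gives the lower bounds. Sections \ref{sec:lcod} and \ref{sec:exh} present the two procedures. Section \ref{sec:disc} discusses what remains open. Apart from Lemma \ref{lem:metric}, the results are proved in the appendices.

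\subsection{Notation}

We write $|v|$ for the Euclidean norm and $\|v\|_F^{\phantom2}$, $\|\cdot\|_{op}$, $|\cdot|_\infty$ for the Frobenius, operator and entrywise maximum norms. We put $\|v\|_\Sigma^2=v^\top\Sigma v$ and $\|v\|_\Omega^2=v^\top\Omega v$. The correlation of $x^\top X$ and $y^\top X$ is $\corr(x,y)$. It is set to $0$ if either variance vanishes, and the same convention applies to sample correlations. The eigenvalues of $M$ are $\lambda_1,\dots,\lambda_p$, with orthonormal eigenvectors $u_1,\dots,u_p$. The orthogonal projector onto the column space of $A$ is $P$. For $a\in G_j^*$ and $b\in G_k^*$ with $j\ne k$,
\[
w_{ab}=|P\delta_{ab}|^2=|G^*_j|^{-1}+|G^*_k|^{-1}.
\]
When the pair is fixed we drop the subscript $ab$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide constants that depend at most on the constant $L$ below.

\subsection{Distributional assumptions}

Throughout, $K\ge2$, $\gamma>0$ and $m^*\ge3$. Hence $p\ge6$ and $w_{ab}\le2/3$. Groups of size two are discussed in Remark 1. As in \cite{B}, we use the following condition.

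\medskip\noindent{\bf Assumption 1.} There is $L>0$ such that $\|v^\top X\|_{\psi_2}\le L\|v\|_\Sigma$ for all $v\in\R^p$.

\medskip\noindent It requires neither a latent representation nor independence of the noise coordinates. For Gaussian data, $L$ is a numerical constant.

\section{A single metric for cluster separation}\label{sec:metric}

Since $M\succeq-\gamma I$, we have
\begin{equation}\label{order}
\Sigma\preceq\Omega,\qquad \gamma I\preceq\Omega\preceq M+3\gamma I\preceq\Sigma+4\gamma I.
\end{equation}
Let $\kappa\in[1,\infty]$ be the smallest number such that $\Omega\preceq\kappa\Sigma$. Then $\kappa\le1+4\gamma/\lambda_{\min}(\Sigma)$. In a latent model, $\kappa\le\max_a\Gamma_{aa}/\min_a\Gamma_{aa}$. None of our upper bounds involves $\kappa$.

Definition \eqref{defS} can be rewritten as
\begin{equation}\label{var}
S_{ab}=\sum_l\frac{\lambda_l^2}{|\lambda_l|+\gamma}(u_l^\top\delta)^2=\max_{v\ne0}\frac{(\delta^\top Mv)^2}{\|v\|_\Omega^2}.
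\end{equation}
The maximum is attained at $v^*=\Omega^{-1}M\delta$, which satisfies $Pv^*=v^*$, $\|v^*\|_\Omega^2=S_{ab}$ and $\delta^\top Mv=v^{*\top}\Omega v$.

We need to move a direction away from the coordinates $a$ and $b$. For distinct $a',b'\notin\{a,b\}$, let
\[
Tv=T_{ab}^{a'b'}v=v+v_a(e_{a'}-e_a)+v_b(e_{b'}-e_b).
\]
This vector vanishes at $a$ and $b$, and $|Tv|^2\le2|v|^2$. If $a'\sim a$ and $b'\sim b$, then $PTv=Pv$, so that
\begin{equation}\label{move}
\delta^\top\Sigma\,Tv=\delta^\top Mv,\qquad \|Tv\|_\Sigma^2\le\|Tv\|_\Omega^2\le2\|v\|_\Omega^2.
\end{equation}

\begin{lem}\label{lem:metric}
Let $a\not\sim b$.
\begin{enumerate}
\item[(a)] $\Delta-\gamma w\le S\le\Delta+2\gamma w$ and $\|\delta\|_\Sigma^2\le S+3\gamma$. If $C^*\succeq0$, then $S\le\Delta$.
\item[(b)] $S\ge\Delta^2/(\Delta+3\gamma w)$ and $S\ge\gamma\,\COD(a,b)^2/(18|\Sigma|_\infty^2)$.
\item[(c)] The variance of the best linear predictor of $X_a-X_b$ from $(X_c)_{c\ne a,b}$ lies in $[S/2,\kappa S]$.
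\end{enumerate}
\end{lem}

\begin{proof}
For $\lambda\ge-\gamma$ we have $\lambda-\gamma\le\lambda^2/(|\lambda|+\gamma)\le|\lambda|\le\lambda+2\gamma$. Moreover $\sum_{\lambda_l\ne0}(u_l^\top\delta)^2\le w$ and $\|\delta\|_\Sigma^2\le\Delta+2\gamma$. This proves (a).

For (b), take $v=P\delta$ and then $v=e_c$ in \eqref{var}, and apply \eqref{order}. In the second case, $\Gamma_{cc}=\Sigma_{cc}-\Sigma_{cc'}$ for any twins $c,c'$, so $\gamma\le2|\Sigma|_\infty$ and $\Omega_{cc}\le9|\Sigma|_\infty$.

The variance in (c) is the supremum of $(\delta^\top Mv)^2/\|v\|_\Sigma^2$ over the $v$ with $v_a=v_b=0$. It is at most $\kappa S$ by \eqref{var}, and at least $S/2$ by \eqref{move} applied to $v^*$.
\end{proof}

By (b), each of the two conditions
\[
\MCOD(\Sigma)\gtrsim|\Sigma|_\infty\sqrt{\frac{\log p}{n}},\qquad \Delta(C^*)\gtrsim\gamma\left(\sqrt{\frac{\log p}{m^*n}}+\frac{\log p}n\right)
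\]
implies $S(\Sigma)\gtrsim\gamma\log(p)/n$. The converse is false, as Section \ref{sec:compare} shows.

\section{Instance-wise thresholds for perfect recovery}\label{sec:lower}

Let $\mathcal O(\Sigma)$ be the set of positive semidefinite matrices of the form $\Pi M\Pi^\top+\Gamma$, with $\Pi$ a permutation matrix. They differ from $\Sigma$ only in the assignment of variables to groups. In particular they share $C^*$, $\Gamma$, the group sizes and the value of $S(\Sigma)$.

Let $n^*(\Sigma)$ be the smallest $n$ for which some estimator recovers the partition with probability at least $3/4$ from $n$ centered Gaussian observations, for every covariance matrix in $\mathcal O(\Sigma)$. The estimator may depend on $\Sigma$.

\begin{thm}\label{thm:lower}
Let $S(\Sigma)\le s\le\gamma/(200\kappa^2)$, and let $J(s)\ge m^{*2}$ be the number of unordered pairs $a\not\sim b$ with $S_{ab}\le s$. Then
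\[
n^*(\Sigma)\ge\frac{\gamma\log J(s)}{60\,\kappa^2s}.
\]
\end{thm}

Together with Theorem \ref{thm:exh} below, this determines $n^*(\Sigma)$ when $\kappa$ is bounded.

\begin{cor}\label{cor:exact}
There is a numerical constant $c$ such that every $\Sigma$ with $m^*\ge\sqrt p$ and $S(\Sigma)\le\gamma/(200\kappa^2)$ satisfies
\[
\frac{1}{60\kappa^2}\,\frac{\gamma\log p}{S(\Sigma)}\le n^*(\Sigma)\le c\,\frac{\gamma\log p}{S(\Sigma)}.
\]
The upper bound is attained by one estimator that uses no information on $\Sigma$.
\end{cor}

There is no condition on the rank, the signs or the eigenvalue gaps of $C^*$. A condition on the group sizes, however, cannot be avoided.

\begin{prp}\label{prp:small}
For every $m\ge3$ and every even $K\ge4$, there are latent models with $K$ groups of size $m$, $\Gamma=I$ and arbitrarily small $S(\Sigma)$, such that
\[
n^*(\Sigma)\ge\frac{1}{5S(\Sigma)}\sqrt{\frac{K-2}{m}}.
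\]
\end{prp}

Since $K/m=p/m^2$, the upper bound of Corollary \ref{cor:exact} fails for some matrices when $m\ll\sqrt p/\log p$.

\section{LCOD: covariance differences along learned directions}\label{sec:lcod}

\subsection{LCOD procedure}

If $a\sim b$, then $X_a-X_b$ is uncorrelated with $v^\top X$ for every $v$ that vanishes at $a$ and $b$. We call such a $v$ a \emph{witness}. COD uses the witnesses $e_c$. Adding polynomially many witnesses, computed from independent data, raises the critical value only by a constant factor. It therefore suffices to produce a polynomial list that contains one good witness for each pair $a\not\sim b$. We need not know which one is good.

Split the data into five subsamples of size $N=\lfloor n/5\rfloor\ge n/10$. Let $Y_i\in\R^{N\times p}$ be the $i$th data matrix divided by $\sqrt N$. Put $\wh\Sigma_i=Y_i^\top Y_i$, and let $\wh\corr_i$ be the correlation computed from $\wh\Sigma_i$.

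We estimate $\Gamma$ by a variant of the estimator in \cite[Section 5.2]{B}. For each $a$, let $b_1\ne a$ minimize $\max_{c,c'\notin\{a,b_1\}}|\wh\corr_1(\delta_{ab_1},\delta_{cc'})|$. Let $b_2\notin\{a,b_1\}$ minimize $|Y_1\delta_{ab_2}|$. Define the diagonal matrix $\wh\Gamma$ by
\[
\wh\Gamma_{aa}=\delta_{ab_1}^\top\wh\Sigma_1\delta_{ab_2}.
\]
For $x\in\R^p$ and a subspace $W$, define the regression direction
\begin{equation}\label{reg}
\wh v(x,W)\in\operatorname*{argmin}_{v\in W}\ \bigl\{v^\top\wh\Sigma_3v-2x^\top\wh\Sigma_4v\bigr\}.
\end{equation}
We take the minimizer of least norm, or $0$ if there is none.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\bf The LCOD algorithm.} Input: the data, and either a threshold $\alpha$ or the number $K$.
\begin{enumerate}
\item Form the list $\mathcal V$ of the following subspaces of $\R^p$.
\begin{itemize}
\item For $1\le d\le p$: the span of $d$ eigenvectors of $\wh\Sigma_1-\wh\Gamma$ with largest absolute eigenvalues.
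\item For $1\le d\le N\wedge p$: the space $Y_1^\top\wh U_d$, where $\wh U_d$ is the span of $d$ leading left singular vectors of $Y_1Y_2^\top$.
\end{itemize}
\item For $a<b$, let $\mathcal W_{ab}$ consist of $e_{a'}$, $\delta_{a'b'}$ and $\wh v(\delta_{ab},T_{ab}^{a'b'}V)$, for all distinct $a',b'\notin\{a,b\}$ and all $V\in\mathcal V$.
\item Compute $\wh\rho(a,b)=\max_{v\in\mathcal W_{ab}}|\wh\corr_5(\delta_{ab},v)|$.
\item Apply single linkage to $\wh\rho$. Output the partition $\wh G$ at level $\alpha$, or the one with $K$ groups.
\end{enumerate}
\end{minipage}}

\medskip
The algorithm performs two spectral decompositions and solves $O(p^5)$ linear systems, so it runs in polynomial time. Projection on a subspace learned from independent data goes back to McSherry \cite{McS} and Vu \cite{Vu}. The second family in Step 1 serves when $n\lesssim p$. There, the use of two subsamples plays the role of the diagonal deletion of \cite{Nd,AFW}, and it introduces no bias however large $\|M\|_{op}$ is.

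\subsection{Perfect cluster recovery with LCOD}

Set $\mu=\gamma\sqrt{p/n}$, the order of the detection threshold of principal component analysis. Define
\begin{equation}\label{rR}
r=\sum_l\left(1\wedge\frac{\lambda_l^2}{\mu^2}\right),\qquad R_{ab}=\sum_l\frac{\lambda_l^2\wedge\mu^2}{|\lambda_l|+\gamma}(u_l^\top\delta_{ab})^2.
\end{equation}
The number $r\le\operatorname{rank}(C^*)$ is an effective rank. Comparing with \eqref{var}, the ratio $R_{ab}/S_{ab}$ is small when most of $S_{ab}$ comes from eigenvalues well above $\mu$ in absolute value. Finally, let $\alpha_0=8c_0\sqrt{\log(p)/n}$, where $c_0=c_0(L)$ is the constant of Lemma \ref{lem:conc}.

\begin{thm}\label{thm:main}
There is a constant $c_L$, depending only on $L$, with the following property. Suppose that Assumption 1 holds, that $n\ge c_L\log p$, and that every pair $a\not\sim b$ satisfies at least one of
\begin{enumerate}
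\item[(i)] $n\ge c_Lr$ and $\displaystyle S_{ab}\ge c_L\Bigl(\gamma\,\frac{\log p+\sqrt{r\log p}}{n}+R_{ab}\Bigr)$;
\item[(ii)] $|\Delta_{ab}|\ge c_L\gamma\sqrt{\log(p)/n}$;
\item[(iii)] $\COD(a,b)\ge c_L|\Sigma|_\infty\sqrt{\log(p)/n}$.
\end{enumerate}
Then, with probability at least $1-1/p$,
\[
\max_{a\sim b}\wh\rho(a,b)\le\alpha_0\qquad\text{and}\qquad\min_{a\not\sim b}\wh\rho(a,b)>2\alpha_0 .
\]
On this event $\wh G=G^*$, whether LCOD is given $K$ or any $\alpha\in[\alpha_0,2\alpha_0]$.
\end{thm}

The substance of the theorem is (i), which involves neither $K$ nor $m^*$. The next corollary gives more explicit conditions.

\begin{cor}\label{cor:main}
There is a constant $c_L'$ such that, under Assumption 1 and $n\ge c_L'\log p$, the conclusion of Theorem \ref{thm:main} holds in each of the following cases. Here $\bar r=\operatorname{rank}(C^*)$.
\begin{enumerate}
\item[(a)] For all $a\not\sim b$,
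\[
S_{ab}\ge c'_L\gamma\left\{\frac{\log p+\sqrt{\bar r\log p}}{n}+w_{ab}\left(\frac pn\wedge\sqrt{\frac pn}\right)\right\}.
\]
\item[(b)] Every nonzero eigenvalue of $M$ has absolute value at least $c'_L\mu$, $n\ge c_L'\bar r$, and
\[
S(\Sigma)\ge c'_L\gamma\,\frac{\log p+\sqrt{\bar r\log p}}{n}.
\]
\item[(c)] The separation $\Delta(C^*)$ satisfies
\[
\Delta(C^*)\ge c'_L\gamma\left\{\sqrt{\frac{\log p}{m^*n}}+\sqrt{\frac{p}{nm^{*2}}}+\frac{\log p}{n}+\frac{\sqrt{K\log p}}{n}\right\}.
\]
\end{enumerate}
\end{cor}

\noindent{\bf Remark 1.} Since $\sqrt{K\log p}\le\log p+p/m^*$, condition \eqref{old} implies (c). If $m^*=2$, it implies (ii) for all pairs, and the proof of Theorem \ref{thm:main} under (ii) or (iii) uses only $m^*\ge2$. So, up to constants, LCOD succeeds on every model without singletons that is covered by \eqref{old}.

\medskip\noindent{\bf Remark 2.} The condition reduces to $S(\Sigma)\gtrsim\gamma\log(p)/n$ in case (a) when $m^*\gtrsim p/\log p$, and in case (b) when $\bar r\lesssim\log p$. This matches Theorem \ref{thm:lower} when $\kappa$ is bounded and $\log m^*\gtrsim\log p$. Thus LCOD is optimal matrix by matrix in the range $m^*\gtrsim p/\log p$ where PECOK is known to be minimax. In case (b), the number of groups may be as large as $p^{1-\varepsilon}$ for any fixed $\varepsilon>0$.

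\medskip\noindent{\bf Remark 3.} For isotropic Gaussian mixtures, the rate in (c) is known up to logarithmic factors; see \cite{EGV25} and \cite[Eq.~(5)]{CV}. What (c) adds is the explicit logarithmic dependence and the validity under Assumption 1 alone.

\subsection{A comparison with PECOK and COD}\label{sec:compare}

For a partition $G$, let $B_G=\sum_k|G_k|^{-1}\one_{G_k}\one_{G_k}^\top$. PECOK maximizes $\langle\wh\Sigma-\wh D,B\rangle$, where $\wh\Sigma$ is the full sample covariance and $\wh D$ is a diagonal correction. Its feasible set is convex and contains $B_G$ for every partition into $K$ groups. Under \eqref{old}, the maximizer is $B_{G^*}$ with high probability.

\begin{prp}\label{prp:example}
Consider the Gaussian latent model with three groups of size $p/3$, $\Gamma=I$, and $Z=(0,p^{-1}\xi,p^{-1/2}\xi)$ with $\xi\sim\mathcal N(0,1)$. Then
\[
S(\Sigma)\asymp p^{-2},\qquad\Delta(C^*)=p^{-2},\qquad\MCOD(\Sigma)=p^{-3/2}.
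\]
LCOD recovers $G^*$ with probability at least $1-1/p$ when $n\gtrsim p^2\log p$. For every $n\le p^3$, with probability at least $1/4$, there is a partition $G$ into three groups such that $\langle\wh\Sigma-\wh D,B_G\rangle>\langle\wh\Sigma-\wh D,B_{G^*}\rangle$ for all diagonal $\wh D$.
\end{prp}

In this model both minimax thresholds of \cite{B} call for $n\gtrsim p^3\log p$. The failure concerns the $K$-means criterion itself, so neither a tighter relaxation nor a better correction would remove it.

\section{Self-certifying partitions for many groups}\label{sec:exh}

We now take $X$ Gaussian and set computation aside. Each candidate partition suggests its own witnesses. We keep the candidate only if these witnesses separate every pair that it claims to separate.

Let $G$ be a partition whose groups have at least three elements. Color the elements of each group cyclically by $s\in\mathbb Z/3\mathbb Z$, in increasing order. Let $G_k^s$ be the part of $G_k$ with color $s$, so that $|G^s_k|\ge\lfloor|G_k|/3\rfloor\ge|G_k|/5$. Put
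\[
W^s=\operatorname{span}\{\one_{G_k^s}\}_k,\qquad x_{jk}^s=\frac{\one_{G_j^s}}{|G_j^s|}-\frac{\one_{G_k^s}}{|G_k^s|}.
\]
For $a\in G_j$ and $b\in G_k$ with $j\ne k$, let $s(a,b)$ be the first color carried by neither $a$ nor $b$.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\bf The self-certifying estimator.}
\begin{enumerate}
\item Say that $G$ \emph{certifies} such a pair if, with $s=s(a,b)$, we have $|\wh\corr_5(\delta_{ab},v)|>\alpha_0$ for $v=x^s_{jk}$ or for $v=\wh v(x_{jk}^{s+1},W^s)$.
\item Call $G$ \emph{admissible} if it certifies all the pairs that it separates.
\item Output an admissible partition $\widetilde G$ with the largest number of groups.
\end{enumerate}
\end{minipage}}

\medskip
The partition with one group is always admissible. As $L$ is a numerical constant here, the estimator has no unknown input.

\begin{thm}\label{thm:exh}
There are numerical constants $c,c'$ with the following property. Suppose that $X$ is Gaussian, that $n\ge c\log p$, and that every pair $a\not\sim b$ satisfies at least one of
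\begin{enumerate}
\item[(i)] $n\ge cK$ and $S_{ab}\ge c\gamma\bigl(\log p+\sqrt{Kw_{ab}\log p}\bigr)/n$;
\item[(ii)] $|\Delta_{ab}|\ge c\gamma\bigl(\sqrt{w_{ab}\log(p)/n}+\log(p)/n\bigr)$.
\end{enumerate}
Then $\widetilde G=G^*$ with probability at least $1-1/p$. One of (i) and (ii) holds for every pair such that
\begin{equation}\label{exh}
S_{ab}\ge c'\gamma\,\frac{\log p+Kw_{ab}}{n}.
\end{equation}
\end{thm}

Condition (ii) extends the minimax upper bound of \cite[Theorem 3.2]{B} to unequal sizes, with $K$ unknown. By Proposition \ref{prp:small}, the second term in (i) is necessary up to a factor $\sqrt{\log p}$.

\section{Discussion}\label{sec:disc}

\subsection{Computational limits}

For many groups, Theorem \ref{thm:main} asks for more than Theorem \ref{thm:exh}. The term $R_{ab}$ is responsible for $\sqrt{p/(nm^{*2})}$ in Corollary \ref{cor:main}(c). The low-degree bounds of \cite{EGV24,EGV25} for Gaussian mixtures suggest that the smaller of this term and $n^{-1/2}$ is unavoidable in polynomial time, up to logarithmic factors. We prove no computational lower bound here. Nor do we claim that $\sqrt{r\log p}$ is optimal: for Gaussian mixtures with very large groups, higher-order methods do better \cite{LL,CV}.

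\subsection{Scope}

Our thresholds are optimal up to constants and the factor $\kappa^2$, which is large when the noise variances are very unequal. Theorem \ref{thm:exh} uses Gaussianity to make differences of twins independent, and we do not know whether it holds under Assumption 1. We have not treated singletons or approximate block structure, and we have not tried to reduce the degree of the running time of LCOD.

\appendix

\section{Proofs of the lower bounds}

We use Fano's inequality in the following form. Let $P_1,\dots,P_J$ correspond to distinct partitions, and let $Q$ be any probability measure. Then the average success probability of any estimator is at most $(\max_j\KL(P_j\|Q)+\log2)/\log J$. We also use $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

\subsection{Proof of Theorem \ref{thm:lower}}

Take $a\not\sim b$ with $S=S_{ab}\le s$. The transposition of $a$ and $b$ is $\Pi=I-\delta\delta^\top$. Put $\Sigma^{ab}=\Pi M\Pi+\Gamma$, so that
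\[
D:=\Sigma^{ab}-\Sigma=-\delta\delta^\top M-M\delta\delta^\top+\Delta\,\delta\delta^\top .
\]
We have $|\Omega^{-1/2}\delta|^2\le2/\gamma$ and $|\Omega^{-1/2}M\delta|^2=S$. Since $S\le\gamma$, Lemma \ref{lem:metric} gives $\Delta^2\le S(S+4\gamma w)\le4S\gamma$. Therefore
\[
\|\Sigma^{-1/2}D\Sigma^{-1/2}\|_F\le\kappa\|\Omega^{-1/2}D\Omega^{-1/2}\|_F\le\kappa\left(2\sqrt{\frac{2S}\gamma}+\frac{2|\Delta|}\gamma\right)\le7\kappa\sqrt{\frac s\gamma}\le\frac12 .
\]
Hence $\Sigma^{ab}$ is positive definite and belongs to $\mathcal O(\Sigma)$. If the $x_i$ are the eigenvalues of $\Sigma^{-1/2}D\Sigma^{-1/2}$, then
\[
\KL\bigl(\mathcal N(0,\Sigma^{ab})\,\|\,\mathcal N(0,\Sigma)\bigr)=\frac12\sum_i\{x_i-\log(1+x_i)\}\le25\kappa^2s/\gamma .
\]

The partition of $\Sigma^{ab}$ is $G^*$ with $a$ and $b$ exchanged. As $m^*\ge3$, the indices $a$ and $b$ are the only ones separated from all their former twins. So the $J=J(s)\ge9$ partitions are distinct. By Fano's inequality, a success probability of $3/4$ requires
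\[
25n\kappa^2s/\gamma\ge\tfrac34\log J-\log2\ge0.43\log J .
\]
This proves the theorem. \qed

\subsection{Proof of Proposition \ref{prp:small}}

Write $K=2q+2$ and fix $0<\tau\le1/(8p)$. Let $Z'=(Z_3,\dots,Z_K)$ be standard Gaussian. For $\omega\in\{\pm1\}^q$, put
\[
\theta_\omega=\sqrt{\tau/(2q)}\,(\omega_1,-\omega_1,\dots,\omega_q,-\omega_q).
\]
Let $\Sigma$ correspond to $Z_1=-Z_2=\theta_{\one}^\top Z'$ and $\Gamma=I$.

For $a\in G_1^*$ and $b\in G_2^*$, let $v$ carry the entries of $\theta_{\one}$ on one variable from each of $G_3^*,\dots,G_K^*$. Then $\delta^\top Mv=\|v\|_\Omega^2=2\tau$, so $2\tau\le S_{ab}\le\Delta_{ab}=4\tau$. For any other pair $a\not\sim b$ we may assume $a\notin G_1^*\cup G_2^*$, and $v=e_a$ gives $S_{ab}\ge(1-\sqrt\tau)^2/2\ge4\tau$. Thus $2\tau\le S(\Sigma)\le4\tau$.

Let $\zeta$ be a balanced sign vector indexed by $G_1^*\cup G_2^*$, with first entry $+1$. There are $\frac12\binom{2m}{m}\ge2^m$ such vectors, and they define distinct partitions. Let $P_{\zeta,\omega}$ be the model in which $X_a=\zeta_a\theta_\omega^\top Z'+E_a$ on $G_1^*\cup G_2^*$, the other variables being unchanged. Its covariance belongs to $\mathcal O(\Sigma)$, because flipping $\omega_i$ amounts to exchanging two whole groups. Its partition does not depend on $\omega$.

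We reveal $Z'$ to the statistician. Let $Q$ be the model with $X_a=E_a$ on $G_1^*\cup G_2^*$, and let $\mathcal L_\omega$ be the likelihood ratio of $P_{\zeta,\omega}$ to $Q$ for one observation. With $\varrho=\theta_\omega^\top\theta_{\omega'}=(\tau/q)\sum_i\omega_i\omega_i'$,
\[
\E_Q[\mathcal L_\omega\mathcal L_{\omega'}]=\E\, e^{2m(\theta_\omega^\top Z')(\theta_{\omega'}^\top Z')}=\prod_{\pm}\{1-2m(\varrho\pm\tau)\}^{-1/2}\le e^{2m\varrho+8m^2\tau^2},
\]
where we used $|\varrho|\le\tau$ and $4m\tau\le1/2$. Let $\bar P_\zeta$ be the average of $P_{\zeta,\omega}^{\otimes n}$ over $\omega$. By $\KL\le\log(1+\chi^2)$ and Hoeffding's lemma,
\[
\KL(\bar P_\zeta\|Q^{\otimes n})\le8nm^2\tau^2+2m^2n^2\tau^2/q .
\]
If $n\tau\le\frac1{10}\sqrt{2q/m}$, the right-hand side is at most $0.1m+0.04m$. Fano's inequality then bounds the success probability by $0.14/\log2+1/3<3/4$. Hence $n^*(\Sigma)>\sqrt{2q/m}/(10\tau)$, and $S(\Sigma)\ge2\tau$ completes the proof. \qed

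\section{Proofs for LCOD}

In this appendix and the next, $n/\log p$ exceeds a sufficiently large constant depending on $L$. Constants hidden in $\lesssim$ and $\gtrsim$ do not depend on the constants in the statements of the theorems, which are chosen last.

\subsection{Concentration}

\begin{lem}\label{lem:conc}
Under Assumption 1 there is $c_0=c_0(L)\ge3$ such that, for each subsample $i$, each of the following holds with probability at least $1-p^{-10}$.
\begin{enumerate}
\item[(a)] For a fixed subspace $W$ of dimension at most $d$, with $d+\log p\le n$,
\[
|x^\top(\wh\Sigma_i-\Sigma)y|\le c_0\sqrt{(d+\log p)/n}\ \|x\|_\Sigma\|y\|_\Sigma\qquad\text{for all }x,y\in W.
\]
\item[(b)] For a fixed matrix $Q$ with $p$ rows, $\|Y_iQ\|_{op}\le c_0\bigl(\|\Sigma^{1/2}Q\|_{op}+\|\Sigma^{1/2}Q\|_F/\sqrt N\bigr)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part (a) is the standard bound on the sample covariance of an isotropic sub-Gaussian vector \cite[Theorem 4.6.1]{Ve}, applied after whitening on $W$. Directions in $\ker\Sigma$ play no role, since $Y_i$ vanishes on them almost surely.

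For (b), we use the following consequence of \cite[Theorem 2.1]{HKZ}. If $\E e^{u^\top\xi}\le e^{\sigma^2|u|^2/2}$ for all $u$, then $|F\xi|\le\sigma(\|F\|_F+\sqrt{2t}\|F\|_{op})$ with probability at least $1-e^{-t}$. For a unit vector $y\in\R^N$, we can write $\sqrt NY_i^\top y=\Sigma^{1/2}\xi$ with such a $\xi$ and $\sigma\lesssim1$. Take $F=Q^\top\Sigma^{1/2}$ and $t=2N+10\log p\lesssim N$. A union bound over a $1/2$-net of the sphere with at most $5^N$ points gives (b).
\end{proof}

For fixed $x,y$, part (a) with $d=2$ shows that, with probability at least $1-p^{-10}$,
\begin{equation}\label{two}
|u^\top(\wh\Sigma_i-\Sigma)v|\le\frac{\alpha_0}4\|u\|_\Sigma\|v\|_\Sigma\quad\text{for }u,v\in\{x,y\},\qquad|\wh\corr_i(x,y)-\corr(x,y)|\le\alpha_0 .
\end{equation}
Indeed, relative errors of size $\eta\le1/2$ change a correlation by at most $2\eta/(1-\eta)\le4\eta$. We may assume that $\alpha_0\le1/6$.

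\subsection{Estimation of $\Gamma$}

\begin{lem}\label{lem:gamma}
With probability at least $1-p^{-6}$, we have $|\wh\Gamma-\Gamma|_\infty\le12\alpha_0\gamma$.
\end{lem}

\begin{proof}
Work on the event where \eqref{two} holds in the first subsample for all pairs $(\delta_{ab},\delta_{cc'})$. Fix $a$ and a twin $a'$. The criterion defining $b_1$ is at most $\alpha_0$ at $a'$. Hence
\begin{equation}\label{b1}
|\delta_{ab_1}^\top\Sigma\delta_{cc'}|\le2\alpha_0\|\delta_{ab_1}\|_\Sigma\|\delta_{cc'}\|_\Sigma\qquad\text{for }c,c'\notin\{a,b_1\}.
\end{equation}
If $b_1\not\sim a$, take $c=a'$ and let $c'$ be a twin of $b_1$. This gives $|\Delta_{ab_1}|\le2\alpha_0(|\Delta_{ab_1}|+2\gamma)$, so $|\Delta_{ab_1}|\le\gamma$. If $b_1\sim a$, then $\Delta_{ab_1}=0$. In both cases $\|\delta_{ab_1}\|_\Sigma^2\le3\gamma$.

Since $m^*\ge3$, some twin of $a$ competes in the definition of $b_2$. A difference of twins has variance at most $2\gamma$, so $\|\delta_{ab_2}\|_\Sigma^2\le3\gamma$ by \eqref{two}. By the triangle inequality, $\|\delta_{a'b_2}\|_\Sigma^2\le10\gamma$.

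Now $\wh\Gamma_{aa}$ is within $3\alpha_0\gamma/4$ of $\Gamma_{aa}+\delta_{ab_1}^\top M\delta_{ab_2}$. The last term vanishes if $b_1\sim a$. Otherwise it equals $\delta_{ab_1}^\top\Sigma\delta_{a'b_2}$, whose absolute value is at most $2\sqrt{30}\,\alpha_0\gamma\le11\alpha_0\gamma$ by \eqref{b1}.
\end{proof}

\subsection{The list contains a good subspace}

For $\ell>0$, let $U_\ell$ be the span of the $u_l$ with $|\lambda_l|\ge\ell$, and let $P_\ell$ be the orthogonal projector onto it. The next proposition is the main step. Its error is measured in the norm $\|\cdot\|_\Omega$, so that it controls the variance of a witness even when $M$ has very large eigenvalues.

\begin{prp}\label{prp:sub}
There is $c_2=c_2(L)\ge1$ with the following property. Let $\Lambda=c_2\mu$, and suppose that $U_\Lambda\ne\{0\}$ and $n\ge c_2(r+\log p)$. With probability at least $1-2p^{-6}$, some $V\in\mathcal V$ satisfies $\dim V\le r$ and
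\[
\min_{v\in V}\|v-u\|_\Omega\le\tfrac14\|u\|_\Omega\qquad\text{for all }u\in U_\Lambda .
\]
\end{prp}

\begin{proof}
Put $c_1=98c_0$ and $\varepsilon=c_1\sqrt{p/n}$, so that $\varepsilon\gamma=c_1\mu$.

\medskip\noindent\emph{Case 1: $\varepsilon\le1/3$.}
Let $\wh M=\wh\Sigma_1-\wh\Gamma$. By Lemma \ref{lem:conc}(a) with $W=\R^p$, Lemma \ref{lem:gamma} and \eqref{order},
\begin{equation}\label{rel}
|x^\top(\wh M-M)y|\le\varepsilon\|x\|_\Omega\|y\|_\Omega\qquad\text{for all }x,y.
\end{equation}
Let $V$ be the span of the eigenvectors of $\wh M$ whose eigenvalues exceed $3\varepsilon\gamma$ in absolute value. We have $\wh M\preceq M+\varepsilon\Omega$, and $\lambda+\varepsilon(|\lambda|+\gamma)\le3\varepsilon\gamma$ whenever $\lambda\le\mu$. So $\wh M$ has at most $\#\{l:\lambda_l>\mu\}$ eigenvalues above $3\varepsilon\gamma$. The same argument applies to $-\wh M$. Hence $\dim V\le\#\{l:|\lambda_l|>\mu\}\le r$.

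Let $u\in U_\Lambda$, and let $y$ be its Euclidean projection on $V^\perp$. Then $|\wh My|\le3\varepsilon\gamma|y|\le\gamma|y|$. By \eqref{order} and \eqref{rel},
\[
\|y\|_\Omega^2\le y^\top My+3\gamma|y|^2\le4\gamma|y|^2+\tfrac13\|y\|_\Omega^2,
\]
so $\|y\|_\Omega^2\le6\gamma|y|^2$. Write $u=Mz$ with $z\in U_\Lambda$. Then $\|z\|_\Omega\le\|u\|_\Omega/\Lambda$, and
\[
|y|^2=y^\top Mz\le3\varepsilon\gamma|y||z|+\varepsilon\|y\|_\Omega\|z\|_\Omega\le4\varepsilon\|y\|_\Omega\|z\|_\Omega .
\]
Thus $\|y\|_\Omega\le24c_1\mu\|u\|_\Omega/\Lambda\le\|u\|_\Omega/4$ if $c_2\ge96c_1$. In particular $V\ne\{0\}$, so $V\in\mathcal V$.

\medskip\noindent\emph{Case 2: $\varepsilon>1/3$.}
Put $\ell_0=9c_1\mu\ge3\gamma$ and $\ell_1=288c_0^2\ell_0$. Take $c_2$ large enough that $\Lambda\ge144c_0\ell_1$. Let $d=\dim U_{\ell_0}$, so that $1\le d\le r\le N\wedge p$.

The eigenvalues of $M$ on $U_{\ell_0}$ are positive and at least $3\gamma$. Hence $\|x\|_\Sigma^2\ge\|x\|_\Omega^2/2$ on this space, and Lemma \ref{lem:conc}(a) gives
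\begin{equation}\label{low}
|Y_ix|\ge\tfrac12\|x\|_\Omega\qquad\text{for }x\in U_{\ell_0},\ i=1,2.
\end{equation}
For $\ell\ge\ell_0$, we have $\|\Omega(I-P_\ell)\|_{op}\le2\ell$. By \eqref{rR}, $\sum_{|\lambda_l|<\ell}\lambda_l^2\le r\ell^2$, so
\[
\|\Omega(I-P_\ell)\|_F^2\le2p\gamma^2+2r\ell^2\le4n\ell^2\le40N\ell^2.
\]
Lemma \ref{lem:conc}(b) and $\Sigma\preceq\Omega$ therefore give
\begin{equation}\label{up}
\|Y_i(I-P_\ell)\Omega^{1/2}\|_{op}\le9c_0\ell\qquad\text{for }(i,\ell)=(2,\ell_0)\text{ and }(1,\ell_1).
\end{equation}

Conditionally on $Y_2$, apply Lemma \ref{lem:conc}(b) to $Y_1$ and $Q=(I-P_{\ell_0})Y_2^\top$. This matrix has $N$ columns, so \eqref{up} yields $\|Y_1Q\|_{op}\le18c_0^2\ell_0$. Now $Y_1Y_2^\top=H_0+Y_1Q$, where $H_0=Y_1P_{\ell_0}Y_2^\top$ has rank at most $d$. Let $\wh\Pi$ be the projector onto $\wh U_d$. By optimality of the truncated singular value decomposition, $\|(I-\wh\Pi)Y_1Y_2^\top\|_{op}\le\|Y_1Q\|_{op}$. Hence
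\begin{equation}\label{svd}
\|(I-\wh\Pi)H_0\|_{op}\le36c_0^2\ell_0 .
\end{equation}
The five events used so far hold together with probability at least $1-5p^{-10}$. The rest of the argument is deterministic, and uses the following fact twice.

\smallskip
$(*)$ \emph{If $|Fx|\ge\beta\|x\|_\Omega$ on $U_\ell$, then for each $u\in U_\ell$ there is $z$ in the range of $F$ with $P_\ell F^\top z=u$ and $|z|\le|\Omega^{-1/2}u|/\beta$.}

\smallskip\noindent
To see this, note that $P_\ell F^\top F$ is invertible on $U_\ell$. Solve $P_\ell F^\top Fx=u$ there and put $z=Fx$. Then $|z|^2=x^\top u\le\|x\|_\Omega|\Omega^{-1/2}u|\le|z|\,|\Omega^{-1/2}u|/\beta$. Note also that $|\Omega^{-1/2}u|\le\|u\|_\Omega/\ell'$ whenever $u\in U_{\ell'}$.

Let $x\in U_{\ell_1}$. By \eqref{low} and $(*)$ with $F=Y_2$ and $\ell=\ell_0$, there is $z$ with $P_{\ell_0}Y_2^\top z=x$ and $|z|\le2\|x\|_\Omega/\ell_1$. Then $Y_1x=H_0z$, so \eqref{svd} gives $|(I-\wh\Pi)Y_1x|\le\|x\|_\Omega/4$. With \eqref{low}, we obtain
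\[
|\wh\Pi Y_1x|\ge\tfrac14\|x\|_\Omega\qquad\text{for }x\in U_{\ell_1}.
\]
Finally let $u\in U_\Lambda$. By $(*)$ with $F=\wh\Pi Y_1$ and $\ell=\ell_1$, there is $z\in\wh U_d$ with $P_{\ell_1}Y_1^\top z=u$ and $|z|\le4\|u\|_\Omega/\Lambda$. The vector $v=Y_1^\top z$ belongs to $V=Y_1^\top\wh U_d$. By \eqref{up},
\[
\|v-u\|_\Omega=|\Omega^{1/2}(I-P_{\ell_1})Y_1^\top z|\le36c_0\ell_1\|u\|_\Omega/\Lambda\le\tfrac14\|u\|_\Omega .\qedhere
\]
\end{proof}

\subsection{From a subspace to a witness}

\begin{lem}\label{lem:reg}
Fix $x\in\R^p$ and a subspace $W$ of dimension at most $d$. Put $\nu=\|x\|_\Sigma^2$ and $\sigma^2=\sup_{v\in W}(x^\top\Sigma v)^2/\|v\|_\Sigma^2$, with $0/0=0$. Suppose that $n\ge4c_0^2(d+1+\log p)$ and $\sigma^2\ge9\alpha_0^2\nu>0$. Then, with probability at least $1-3p^{-10}$, the direction $\wh v=\wh v(x,W)$ satisfies
\[
\frac{(x^\top\Sigma\wh v)^2}{\|\wh v\|_\Sigma^2}\gtrsim\frac{\sigma^4}{\sigma^2+\nu d/n}.
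\]
\end{lem}

\begin{proof}
Choose a $\Sigma$-orthonormal basis $(f_j)$ of $W$ modulo $W\cap\ker\Sigma$. Put
\[
\theta_j=x^\top\Sigma f_j,\qquad\wh\theta_j=x^\top\wh\Sigma_4f_j,\qquad H_{jk}=f_j^\top\wh\Sigma_3f_k,
\]
so that $|\theta|=\sigma$. By Lemma \ref{lem:conc}(a), applied to $W$ and to $W+\R x$,
\[
\tfrac12I\preceq H\preceq\tfrac32I,\qquad|\wh\theta-\theta|^2\le c_0^2\nu(d+1+\log p)/n.
\]
The coordinates of $\wh v$ are $H^{-1}\wh\theta$. Therefore $\|\wh v\|_\Sigma^2\le4|\wh\theta|^2\lesssim\sigma^2+\nu d/n$.

The vector with coordinates $H^{-1}\theta$ has $\Sigma$-norm at most $2\sigma$ and is independent of the fourth subsample. By \eqref{two},
\[
|\theta^\top H^{-1}(\wh\theta-\theta)|\le\alpha_0\sigma\sqrt\nu/2\le\sigma^2/6.
\]
It follows that $x^\top\Sigma\wh v=\theta^\top H^{-1}\wh\theta\ge2\sigma^2/3-\sigma^2/6=\sigma^2/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

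The lists $\mathcal W_{ab}$ contain at most $3p^5$ witnesses in total, and they are independent of the fifth subsample. With probability at least $1-3p^{-5}$, the bound \eqref{two} holds in that subsample for all the pairs $(\delta_{ab},v)$ with $v\in\mathcal W_{ab}$.

If $a\sim b$, then $\Sigma\delta=\Gamma\delta$ is supported on $\{a,b\}$, where every witness vanishes. Hence $\wh\rho(a,b)\le\alpha_0$. It remains to find, for each pair $a\not\sim b$, a witness $v$ with $|\corr(\delta,v)|>3\alpha_0$. Fix twins $a'$ of $a$ and $b'$ of $b$.

Under (iii), some $e_c$ with $c\ne a,b$ has $|\corr(\delta,e_c)|\ge\COD(a,b)/(2|\Sigma|_\infty)$. Under (ii), we have $|\corr(\delta,\delta_{a'b'})|\ge|\Delta|/(|\Delta|+2\gamma)$. Both bounds exceed $3\alpha_0$ when $c_L$ is large.

Suppose now that (i) holds, and put $u=P_\Lambda v^*$. For $c_L\ge16c_2^2$,
\[
\|v^*-u\|_\Omega^2=\sum_{|\lambda_l|<\Lambda}\frac{\lambda_l^2}{|\lambda_l|+\gamma}(u_l^\top\delta)^2\le c_2^2R_{ab}\le S/16 .
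\]
In particular $U_\Lambda\ne\{0\}$. Let $V$ be the subspace given by Proposition \ref{prp:sub}. It is determined by the first two subsamples, on which we now condition. As $\|u\|_\Omega\le\sqrt S$, some $v\in V$ satisfies $\|v-v^*\|_\Omega\le\sqrt S/2$. Thus $\delta^\top Mv\ge S/2$ and $\|v\|_\Omega^2\le9S/4$.

We apply Lemma \ref{lem:reg} with $x=\delta$ and $W=T_{ab}^{a'b'}V$. By \eqref{move}, $\sigma^2\ge S/18$. By Lemma \ref{lem:metric}, $\nu\le S+3\gamma$. Since $n\ge c_L(r\vee\log p)$, condition (i) gives
\[
\varrho:=\frac{\sigma^2}\nu\ge\frac1{72}\left(1\wedge\frac S\gamma\right)\ge\frac{c_L}{72}\,\frac{\log p\vee\sqrt{r\log p}}{n}.
\]
The hypotheses of the lemma therefore hold for large $c_L$, and
\[
\corr(\delta,\wh v)^2\gtrsim\frac{\varrho^2}{\varrho+r/n}\ge\frac12\left(\varrho\wedge\frac{n\varrho^2}{r}\right)\gtrsim c_L\frac{\log p}{n}.
\]
This exceeds $9\alpha_0^2$ when $c_L$ is large. The total failure probability is at most $3p^{-5}+2p^{-6}+3p^{-8}\le1/p$. \qed

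\subsection{Proof of Corollary \ref{cor:main}}

(a) We have $r\le\bar r$ and
\[
R_{ab}\le w\,\frac{\mu^2}{\mu+\gamma}\le\gamma w\left(\frac pn\wedge\sqrt{\frac pn}\right).
\]
So (i) holds if $n\ge c_Lr$. Otherwise $p\ge\bar r\ge r>n/c_L$. The hypothesis then gives $S\ge(c_L'/c_L)\gamma w\ge4\gamma w$ for $c'_L\ge4c_L$. By Lemma \ref{lem:metric}(a),
\[
\Delta\ge\frac S2\ge\frac{c_L'}{2\sqrt{c_L}}\,\gamma\sqrt{\frac{\log p}{n}},
\]
and (ii) holds for large $c_L'$.

(b) Comparing \eqref{var} and \eqref{rR} gives $R_{ab}\le S_{ab}/c_L'^2$. So (i) holds for large $c'_L$.

(c) By Lemma \ref{lem:metric}(b) and $w\le2/m^*$, we have $S\gtrsim\Delta\wedge(m^*\Delta^2/\gamma)$. The hypothesis gives
\[
\Delta\gtrsim c_L'\gamma\left\{\frac{\log p+\sqrt{K\log p}}n+w\sqrt{\frac pn}\right\}.
\]
Since $\sqrt{K\log p}\le\log p+p/m^*$, it also gives
\[
\frac{m^*\Delta^2}\gamma\ge c_L'^2\gamma\,\frac{\log p+p/m^*}{n}\gtrsim c_L'^2\gamma\left\{\frac{\log p+\sqrt{K\log p}}n+w\,\frac pn\right\}.
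\]
Hence (c) with a large enough constant implies (a). \qed

\subsection{Proof of Proposition \ref{prp:example}}

The matrix $M$ has rank one, with eigenvalue $\lambda=(1+1/p)/3$. So $S_{ab}=\Delta_{ab}\lambda/(\lambda+1)$. The three metrics are attained between the first two groups and have the stated values. The claim on LCOD follows from Corollary \ref{cor:main}(a).

Let $m=p/3$, and let $G$ be obtained from $G^*$ by exchanging fixed elements $a\in G_1^*$ and $b\in G_2^*$. Put $y=\one_{G_1^*\setminus\{a\}}-\one_{G_2^*\setminus\{b\}}$. The matrices $B_G$ and $B_{G^*}$ have the same diagonal, and
\[
\langle\wh\Sigma-\wh D,B_{G^*}-B_G\rangle=\frac2m\,\delta^\top\wh\Sigma y .
\]
We have $\delta^\top\Sigma y=(m-1)p^{-2}$, $\|\delta\|_\Sigma^2\ge2$ and $\|y\|_\Sigma^2\ge2(m-1)$. So $\rho=\corr(\delta,y)$ satisfies $\rho^2\le p^{-3}/12$.

Compare the law of the $n$ copies of $(\delta^\top X,y^\top X)$ with the law in which the two coordinates are independent. The Kullback--Leibler divergence is $-\frac n2\log(1-\rho^2)\le n\rho^2\le1/12$. By Pinsker's inequality, the total variation distance is less than $1/4$. Under independence, $\delta^\top\wh\Sigma y$ is negative with probability $1/2$. It is therefore negative with probability at least $1/4$. \qed

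\section{Proofs for the self-certifying estimator}

\subsection{Proof of Theorem \ref{thm:exh}}

\noindent\emph{Step 1: no partition $G\ne G^*$ with at least $K$ groups is admissible.}
For each such $G$, fix a maximal family of disjoint pairs of twins that $G$ separates. Let $h$ be its size and $\mathcal J$ the set of its $2h$ endpoints. We have $h\ge1$, since otherwise $G$ would be a coarsening of $G^*$ with at least $K$ groups, hence equal to $G^*$.

By maximality, each set $G_k^*\setminus\mathcal J$ lies inside one group of $G$. These sets and the singletons of $\mathcal J$ form a refinement of $G$ with at most $K+2h$ blocks. So $G$ is obtained from this refinement by at most $2h$ merges. Each merge is specified by a pair of indices, and we allow trivial merges. The number of partitions with a given $h$ is therefore at most $p^{2h}(p^2)^{2h}=p^{6h}$.

At least $h/3$ of the chosen pairs share the same value $s=s(a,b)$. For each of them, $X_a-X_b$ is uncorrelated with every $X_c$, $c\notin\{a,b\}$. By Gaussianity, these differences are mutually independent, and independent of the variables of color $s$.

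Condition on subsamples 3 and 4, and on the variables of color $s$ in subsample 5. The witnesses $v$ of these pairs are supported on color $s$, so the vectors $Y_5v$ are now fixed. The vectors $Y_5\delta_{ab}$ are independent, and each is zero or has a uniformly distributed direction. For $\theta$ uniform on the unit sphere of $\R^N$, we have $\mathbb P(|\theta_1|>\alpha)\le2e^{-N\alpha^2/2}$ \cite[Lemma 2.2]{Ba}. Since $c_0\ge3$ and $N\ge n/10$, each pair is certified with conditional probability at most $4e^{-N\alpha_0^2/2}\le p^{-24}$, independently of the others.

Hence $G$ is admissible with probability at most $p^{-8h}$. The union bound over $G$ gives $\sum_{h\ge1}p^{-2h}\le2p^{-2}$.

\medskip\noindent\emph{Step 2: $G^*$ is admissible.}
Fix $a\in G_j^*$ and $b\in G_k^*$ with $j\ne k$, and let $s=s(a,b)$. By \eqref{two}, it suffices to show that one of the two witnesses has $|\corr(\delta,v)|>2\alpha_0$. For every color $t$, we have $Px^t_{jk}=P\delta$ and $|x_{jk}^t|^2\le5w$. Hence
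\begin{equation}\label{avg}
\|x_{jk}^t\|_\Sigma^2\le\Delta+5\gamma w\le S+6\gamma w .
\end{equation}
Both $\delta$ and $x=x_{jk}^{s+1}$ vanish on color $s$. Therefore $\delta^\top\Sigma v=\delta^\top Mv=x^\top\Sigma v$ for all $v\in W^s$.

Under (ii),
\[
\corr(\delta,x^s_{jk})^2\ge\frac{\Delta^2}{(|\Delta|+5\gamma w)(|\Delta|+2\gamma)}\gtrsim1\wedge\frac{|\Delta|}\gamma\wedge\frac{\Delta^2}{\gamma^2w}\ge c\,\frac{\log p}n .
\]

Under (i), let $v\in W^s$ have the same sum as $v^*$ on each group. Since $v^*$ is constant on groups, $Pv=v^*$ and $|v|^2\le5|v^*|^2$. Thus $x^\top\Sigma v=S$ and $\|v\|_\Sigma^2\le\|v\|_\Omega^2\le5S$. In Lemma \ref{lem:reg} for $(x,W^s)$ we therefore have $d=K$ and $\sigma^2\ge S/5$, and $\nu\le S+6\gamma w$ by \eqref{avg}. The hypotheses of the lemma hold for large $c$. Using $K\le n$ and $\|\delta\|^2_\Sigma\le S+3\gamma$, we get
\[
\corr(\delta,\wh v)^2\gtrsim\frac{S^2}{(S+\gamma wK/n)(S+\gamma)}\gtrsim1\wedge\frac S\gamma\wedge\frac{nS^2}{\gamma^2wK}\ge c\,\frac{\log p}n .
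\]

In both cases the squared correlation exceeds $4\alpha_0^2$ when $c$ is large. This step fails with probability at most $5p^{-8}$. Together with Step 1, it shows that $\widetilde G=G^*$ with probability at least $1-2p^{-2}-5p^{-8}\ge1-1/p$.

\medskip\noindent\emph{Step 3: condition \eqref{exh}.}
If $n\ge cK$, then \eqref{exh} with $c'\ge2c$ implies (i). If $n<cK$, it gives $S\ge(c'/c)\gamma w\ge4\gamma w$ for $c'\ge4c$, so $\Delta\ge S/2$ by Lemma \ref{lem:metric}(a). It also gives $S\ge c'\gamma\log(p)/n$, and hence $S^2\ge4c'\gamma^2w\log(p)/n$. So (ii) holds for large $c'$. \qed

\subsection{Proof of Corollary \ref{cor:exact}}

For the lower bound, apply Theorem \ref{thm:lower} with $s=S(\Sigma)$ and $J(s)\ge m^{*2}\ge p$. For the upper bound, note that $Kw_{ab}\le2p/m^{*2}\le2$ and $S(\Sigma)\le\gamma$. If $n$ is a large enough multiple of $\gamma\log(p)/S(\Sigma)$, then $n\ge c\log p$ and \eqref{exh} holds for all pairs and all matrices in $\mathcal O(\Sigma)$. Theorem \ref{thm:exh} gives a success probability of at least $1-1/p\ge3/4$. \qed

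\end{document}
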